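# Learning from partial correction needs large models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from partial correction, an expert inspects a prediction with $c$ components and fixes one that is wrong. The known guarantee is $c$ times slower than learning from complete answers. We show that this factor is necessary for every learner that displays hypotheses from the target class $\mathcal H$. More generally, models of $k\log|\mathcal H|$ bits, in any representation, leave a factor of $\tilde\Omega(c^{1/k})$, and removing the factor takes models $\Theta(\log c)$ times larger than the target. For models that combine $k$ hypotheses, the factor has order exactly $c^{1/\lceil k/2\rceil}$.

## 1 Introduction

Suppose a collection of photographs is to be grouped by person. At each step, an expert is shown $c$ random pairs of photographs, each marked "same" or "different" by the learner's current model. The expert either approves the screen or fixes one of the marks. This is an instance of learning from partial correction, introduced by Dasgupta and Luby (2017).

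The current model has two jobs here. It estimates the target, and it determines which corrections the expert may give. If a single mark contradicts something the learner already knows, or could easily have guessed, the expert may fix that mark and the step is wasted. To force useful feedback, the learner must get all the obvious marks right at once. Its model must therefore express its state of knowledge, which can take many more bits to describe than the target does.

We show that this cost is unavoidable and determine its order. With complete answers there is no such cost: any consistent member of a finite class $\mathcal H$ has error at most $\epsilon$ after $O(\log|\mathcal H|/\epsilon)$ steps.

### 1.1 Learning procedure

There is a distribution $\mu$ on a set $\mathcal Q$ of queries, and each query $q$ has components $(q,1),\dots,(q,c)$. A *model* is any function $f$ on $\mathcal Q\times[c]$, and $f(q)$ denotes its $c$ answers on $q$. The target $h^*$ belongs to a known finite class $\mathcal H$ of models. Step $t$ runs as follows.

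1. The learner selects a model $f_t$.
2. A query $q_t$ is drawn from $\mu$, and the expert is shown $q_t$ and $f_t(q_t)$.
3. If $f_t(q_t)=h^*(q_t)$, the expert accepts. Otherwise the expert picks a wrong component $j$ and reveals $j$ and $h^*(q_t,j)$.

At the end, the learner outputs an arbitrary model $\hat f$, whose error is
$$\mathrm{err}(\hat f)=\Pr_{q\sim\mu}[\hat f(q)\ne h^*(q)].$$
A learner *needs more than $T$ steps* if, whenever it is run for at most $T$ steps, some target and some expert make $\mathrm{err}(\hat f)>\epsilon$ with probability at least $1/2$.

We consider three restrictions on what the learner displays.

- It is *proper* if $f_t\in\mathcal H$ for all $t$.
- It uses *$k$-committees* if $f_t(q,j)=\phi(h_1(q,j),\dots,h_k(q,j))$ for all $(q,j)$. The hypotheses $h_1,\dots,h_k\in\mathcal H$ and the rule $\phi$ may change at every step.
- It has *model size* $B$ if, for each $t$ and each setting of its random coins, $f_t$ takes at most $2^B$ values as the history varies.

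The last definition covers every way of writing a model in $B$ bits, including ways designed for the particular $\mathcal H$ and $\mu$. It places no limit on memory or running time. Throughout, $\log$ is to base 2.

### 1.2 Results

Dasgupta and Luby prove that every proper learner that stays consistent with its feedback succeeds in $O(c\log|\mathcal H|/\epsilon)$ steps. They also construct one such learner that needs $\Omega(c\log|\mathcal H|/(\epsilon\log c))$ steps. This leaves a gap of $\log c$, and it leaves open how much a better choice of models could save.

Write the worst-case number of steps of the best learner as a factor times $\log|\mathcal H|/\epsilon$. For a fixed integer $k$ and large $c$, we obtain the following bounds on that factor.

| Displayed models | Lower bound | Upper bound |
|---|---|---|
| Members of $\mathcal H$ | $\Omega(c)$, Theorem 10 | $O(c)$, Dasgupta and Luby |
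| $k$-committees | $\Omega(c^{1/\lceil k/2\rceil})$, Theorem 10 | $O(c^{1/\lceil k/2\rceil})$, Theorem 8 |
| Any models of size $k\log\lvert\mathcal H\rvert$ | $\Omega(c^{1/k}/\log^5 c)$, Theorem 3 | $O(c^{1/\lceil k/2\rceil})$, Theorem 8 |

So the bound of Dasgupta and Luby is optimal among all proper learners. A change of representation that keeps the model size can improve it by at most logarithmic factors. Two hypotheses are no better than one, while three reduce the factor to $\sqrt c$.

The main result is the lower bound in the last row. It holds uniformly in $k$, and the hard class consists of ordinary clusterings. It implies (Corollary 9) that, for $2\le a\le c$, the least $k\ge1$ that brings the factor down to $O(a)$ is
$$\Theta\!\left(\frac{\log c}{\log a}\right).$$
In particular, matching the rate of complete answers requires models of $\Theta(\log c\cdot\log|\mathcal H|)$ bits.

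We do not determine the leading constant in this trade-off. When $a$ and $\log c/\log a$ are both large, our bounds on it differ by a factor of two.

### 1.3 Related work

When there is only one query, partial correction is learning from equivalence queries (Angluin, 1988). It is well known that restricting the hypotheses can slow such learning (Angluin, 1990). Hellerstein, Kletenik, Sellie and Servedio (2012) prove a trade-off between the number of queries and the size of DNF hypotheses. Hanneke, Livni and Moran (2021) give nearly tight bounds for any given pair of target class and hypothesis class, and show that sparse majority votes attain the optimal mistake bound up to a constant.

Those lower bounds concern a specified family of hypotheses, and the adversary picks counterexamples from the whole domain. Our main bound holds for all families of a given cardinality, and the expert is confined to a random snapshot whose size stays fixed as $\mathcal H$ grows. Weaker adversaries behave differently: proper equivalence queries are efficient when counterexamples are random (Angluin and Dohrn, 2017) or symmetric (Braverman, Livni, Mansour, Moran and Nissim, 2026).

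Representation-independent lower bounds are known for the memory needed in prediction with expert advice (Woodruff, Zhang and Zhou, 2023; Peng and Rubinstein, 2023). Like Peng and Rubinstein, we hide a random structure and take a union bound over the learner's possible states. Our learner has unlimited memory, however, and the issue is how the cost depends on the snapshot size.

Two other ingredients are borrowed. The counting in Lemma 4 is a standard inclusion–exclusion bound on list size, of the kind that arises for direct-product codes (see Impagliazzo, Jaiswal, Kabanets and Wigderson, 2010). The learner of Section 4 approximates the halving algorithm (Littlestone, 1988) by a vote of random consistent hypotheses, an idea of Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996). Our contribution there is the analysis of small votes under partial correction.

## 2 An illustrative example

Fix integers $p,w,n,g$ and a number $0<\epsilon\le1/4$. The items to be clustered come in $g$ groups. Each group has $n$ *anchors* and $(w-1)n$ *followers*. The total numbers of anchors, followers and items are
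$$A=gn,\qquad D=(w-1)A,\qquad N=wA.$$
A *pair* $(i,s)$ consists of a follower $i$ and an anchor $s$ from the same group, so there are $Dn$ pairs.

Each coloring of the items with $p$ colors defines a hypothesis, which answers 1 on a pair exactly when its two items have the same color. Let $\mathcal H$ be the class of these hypotheses. Then $\log|\mathcal H|\le N\log p$.

With probability $4\epsilon$ the query is *active*, and its components are $c$ independent uniformly random pairs. Otherwise it is a fixed *idle* query, on which all hypotheses answer 0. A model with error at most $\epsilon$ must be right on at least $3/4$ of the active queries. For $\epsilon=1/4$, this distribution is component-independent in the sense of Dasgupta and Luby.

### 2.1 A fast learner with large models

**Proposition 1.** *There is a learner of model size $N\log(wn)$ that, against any expert, has expected error at most $N/T$ after $T$ steps.*

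*Proof.* Join two items whenever a correction says that they have the same color. Display 1 on exactly those pairs whose items are connected. Such a model is specified by naming, for each item, a representative of its connected component within its group.

A displayed 1 is never wrong, so each correction merges two components. There are thus at most $N$ corrections, and $\sum_t\mathbb E\,\mathrm{err}(f_t)\le N$. Output $f_t$ for a uniformly random $t\le T$. ∎

This learner takes $O(N/\epsilon)$ steps, whatever the value of $p$. But it spends about $\log n$ bits per item, although the target needs only $\log p$.

### 2.2 An expert who fixes glaring errors first

A *skeleton* $\sigma$ assigns to each follower an anchor of its group, so that every anchor receives exactly $w-1$ followers. One can think of an anchor and its followers as near-duplicate photographs. A skeleton and a coloring $x\in[p]^A$ of the anchors define the target
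$$h_{\sigma,x}(i,s)=\mathbf 1[x_{\sigma(i)}=x_s].$$
Also let $I_\sigma(i,s)=\mathbf 1[\sigma(i)=s]$.

The expert associated with $\sigma$ reads an active query in two passes, each in index order.

- The first pass covers the components where the displayed answer differs from $I_\sigma$.
- The second pass covers the rest.

The expert corrects the first wrong answer it meets, and accepts if there is none. On the idle query it corrects the first wrong answer, if any.

The first pass finds the glaring errors, which either separate a follower from its own anchor or join two different clusters. We will see that these corrections say very little about $x$. To get past them, the learner must build most of $\sigma$ into its model, and this takes about $\log n$ bits per item.

## 3 Main result

**Theorem 2.** *In the example of Section 2, suppose that $p\ge16$, $w\ge4$, $n\ge10p$ and $c\ge3wn\ln p$. Every learner of model size*
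$$B\le N\left(\left(1-\frac3w\right)\log n-3\right)$$
*needs more than $\dfrac{pN}{1000\,w^2\epsilon}$ steps.*

It is instructive to take $w$ to be a large constant and $n=\lfloor c/(3w\ln p)\rfloor$. With $\log c$ bits per item, Proposition 1 learns in $O(N/\epsilon)$ steps. With $(1-3/w-o(1))\log c$ bits per item, every learner needs $\Omega(pN/\epsilon)$ steps, and $p$ can be as large as $\Omega(c/\log c)$. The problem therefore has a sharp threshold in model size.

A different choice of parameters gives the general trade-off.

**Theorem 3.** *There are absolute constants $m_0,\gamma>0$ with the following property. Let $k\ge1$ be real, let $0<\epsilon\le1/4$, and suppose that $m=c^{1/k}\ge m_0$. Then there are arbitrarily large classes $\mathcal H$, with binary components, and distributions $\mu$ for which every learner of model size $k\log|\mathcal H|$ needs more than*
$$\gamma\cdot\frac{m}{\log^5m}\cdot\frac{\log|\mathcal H|}{\epsilon}$$
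*steps.*

We assume the hypotheses of Theorem 2 through Section 3.4. We first show that small models fit few skeletons. We then bound what the expert reveals about the colors when the model does not fit, and finally show that this is too little for learning.

### 3.1 Small models capture few skeletons

Let $R$ be a set of anchors. A model $f$ *matches* $(\sigma,R)$ on an active query $q$ if $f(q)$ agrees with $I_\sigma$ on every component $(i,s)$ with $s\notin R$. The model *captures* $\sigma$ if, for some $R$ with $|R|\le A/w$, it matches $(\sigma,R)$ on at least a $1/p$ fraction of the active queries. Note that a model's answer on a pair may depend on the rest of the query.

**Lemma 4.** *Any set of at most $2^B$ models captures at most a $1/p$ fraction of all skeletons.*

*Proof.* Fix a model $f$ and a set $R$ with $|R|\le A/w$. Let $\Sigma$ be the set of skeletons $\sigma$ such that $f$ matches $(\sigma,R)$ on at least a $1/p$ fraction of the active queries.

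Call two skeletons *far* if they differ on more than $2A$ followers. Suppose $\sigma$ and $\sigma'$ are far. Only $(w-1)|R|<A$ followers have $\sigma(i)\in R$. Hence there are more than $A$ pairs $(i,\sigma(i))$ whose anchor is outside $R$ and on which $I_\sigma\ne I_{\sigma'}$. These make up at least a $1/(wn)$ fraction of all pairs. If $f$ matches both $(\sigma,R)$ and $(\sigma',R)$ on a query, then the query avoids these pairs. This has probability at most $e^{-c/(wn)}\le p^{-3}$.

If $\Sigma$ contained $2p$ pairwise far skeletons, then by inclusion–exclusion the probability of matching at least one of them would be at least
$$2p\cdot\frac1p-\binom{2p}{2}p^{-3}>1.$$
So a maximal pairwise far subset of $\Sigma$ has fewer than $2p$ members. Every skeleton in $\Sigma$ differs from one of these on at most $2A$ followers. Therefore
$$|\Sigma|\le 2p\cdot2^D n^{2A}.$$

The total number of skeletons is
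$$\left(\frac{((w-1)n)!}{((w-1)!)^n}\right)^g\ge\left(\frac ne\right)^D.$$
Now sum over at most $2^A$ sets $R$ and at most $2^B\le n^{N-3A}8^{-N}$ models. Since $D-2A=N-3A$, the captured fraction is at most
$$2^B\cdot2p\cdot2^{N}e^{D}\,n^{-(N-3A)}\le2p\,(e/4)^N\le\frac1p.$$
The last step uses $N\ge40p$. ∎

### 3.2 Recording what the expert has revealed

Fix the learner's coins, and draw $\sigma$ and $x$ independently and uniformly. We simulate the expert while looking at as little of $x$ as possible. The simulation keeps a *record*, initially empty, with two parts:

- a set $R$ of *exposed* anchors, together with their colors;
- a graph $\Gamma$ on the anchors, whose edges join anchors known to have different colors.

A coloring is *admissible* if it agrees with the record.

To read a component $(i,s)$, the expert must compare $x_s$ with $x_{\sigma(i)}$. The comparison is *settled* if all admissible colorings give the same outcome, and in that case nothing is looked up. Otherwise it is *open*, and we look up its outcome.

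- If the colors are equal, we call the comparison a *hit* and expose both anchors.
- If they differ, we add an edge to $\Gamma$ and expose each endpoint whose degree is now at least $p/4$.

Thus, between comparisons, every unexposed anchor has degree less than $p/4$.

Given $\sigma$ and the queries so far, the run is determined by the results of these look-ups. The colorings that produce the same results are exactly the admissible ones. So, conditioned on $\sigma$ and the run so far, $x$ is uniform over the admissible colorings. The probabilities in the next lemma refer to this conditional distribution.

**Lemma 5.** *If $s\notin R$ and $s'\ne s$, then $\Pr[x_s=x_{s'}]\le\frac4{3p}$. Every open comparison is a hit with probability between $\frac2{3p}$ and $\frac4{3p}$.*

*Proof.* Given all the other colors, $x_s$ is uniform over the colors not used by its neighbors. There are more than $3p/4$ of these, which proves the first claim.

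An open comparison involves distinct, nonadjacent anchors $s,s'$, at least one of which is unexposed. Say $s\notin R$. The upper bound follows from the first claim.

For the lower bound, let $u$ be a neighbor of $s$. If $u$ and $s'$ are both exposed, their colors differ, since otherwise the comparison would be settled. If either is unexposed, then $\Pr[x_u=x_{s'}]\le4/(3p)$. So with probability at least $1-\frac p4\cdot\frac4{3p}=\frac23$, no neighbor of $s$ has color $x_{s'}$. This event depends only on the colors of anchors other than $s$. When it occurs, $x_s=x_{s'}$ with conditional probability at least $1/p$. ∎

### 3.3 Few anchors are exposed

Run the simulation for $T$ steps, stopping early if a step ends with $|R|>A/w$.

**Lemma 6.** *When the simulation stops, $\mathbb E|R|\le280\,\epsilon T/p$.*

*Proof.* Consider a step $t$ that is carried out and has an active query. Let $R_t$ be the exposed set at its start, and let $Z_1$ be the number of hits in its first pass.

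An open comparison in the first pass has $s\ne\sigma(i)$, so its displayed answer is 1. If it is not a hit, that answer is wrong and the step ends. By Lemma 5 and $p\ge16$,
$$\mathbb E Z_1\le\sum_{j\ge1}\left(\frac4{3p}\right)^j\le\frac3{2p}.$$
An open comparison in the second pass has displayed answer 0, so a hit ends the step. The second pass therefore contains at most one hit.

Suppose the first pass finishes with no correction and no hit. Then it contained no open comparison, and the record has not changed. Each component $(i,s)$ in that pass was displayed correctly, so it has $s\ne\sigma(i)$ and its comparison is settled as equal. By the first claim of Lemma 5, $s\in R_t$. Hence $f_t$ matches $(\sigma,R_t)$ on $q_t$. It follows that the number of hits in step $t$ is at most
$$2Z_1+\mathbf 1[f_t\text{ matches }(\sigma,R_t)\text{ on }q_t].$$

The model $f_t$ comes from a set of at most $2^B$ models that does not depend on $\sigma$. By Lemma 4, this set captures $\sigma$ with probability at most $1/p$. If it does not, then a fresh active query gives a match with probability less than $1/p$. This is because $f_t$ and $R_t$ are fixed before the query is drawn, and $|R_t|\le A/w$.

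Each query is active with probability $4\epsilon$, independently of $\sigma$, $x$ and the past. So the total number $Z$ of hits satisfies
$$\mathbb EZ\le4\epsilon T\left(\frac3p+\frac2p\right)=\frac{20\epsilon T}{p}.$$

Let $Y$ be the total number of open comparisons. Summing the lower bound of Lemma 5 over them gives $\mathbb EZ\ge\frac2{3p}\mathbb EY$. Hits expose at most $2Z$ anchors. The graph $\Gamma$ has at most $Y$ edges, so at most $8Y/p$ anchors reach degree $p/4$. Therefore
$$\mathbb E|R|\le2\,\mathbb EZ+\frac8p\,\mathbb EY\le14\,\mathbb EZ\le\frac{280\,\epsilon T}{p}.\qquad∎$$

### 3.4 The output is inaccurate

**Lemma 7.** *For any skeleton $\sigma$ and model $f$, there are at most $2^Ap^{A/5}$ colorings $x$ such that $f$ has error at most $\epsilon$ with respect to $h_{\sigma,x}$.*

*Proof.* Fix one such coloring $x$, and let $x'$ be another. The two targets agree on at least half of the active queries. If they disagree on a fraction $\alpha$ of the pairs, then $(1-\alpha)^c\ge1/2$, so $\alpha\le1/c$.

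Every anchor has the same number of followers. So for a uniform pair $(i,s)$, the ordered pair $(\sigma(i),s)$ is uniform over the $An$ ordered pairs of anchors in a common group. Thus $x$ and $x'$ disagree about equality of colors on at most $An/c\le A/10$ of these ordered pairs. This set of ordered pairs is symmetric, so it involves at most $A/10$ anchors. On the remaining anchors of each group, $x'$ is obtained from $x$ by permuting the colors.

To specify $x'$, it is enough to give the involved anchors, their colors, and one permutation for each group. Since $pg\le A/10$, the number of possibilities is at most $2^A\cdot p^{A/10}\cdot p^{pg}\le2^Ap^{A/5}$. ∎

*Proof of Theorem 2.* Let $T\le pN/(1000w^2\epsilon)$. By Lemma 6 and Markov's inequality, the simulation stops with $|R|>A/w=N/w^2$ with probability at most $0.28$.

Otherwise it completes all $T$ steps with $|R|\le A/4$. Coloring the unexposed anchors one at a time shows that there are at least $(3p/4)^{3A/4}$ admissible colorings. The output is determined by the run, and $x$ is conditionally uniform over these colorings. By Lemma 7, the output has error at most $\epsilon$ with conditional probability at most
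$$\left(\frac{2p^{1/5}}{(3p/4)^{3/4}}\right)^A\le0.55^A<0.01.$$

The learner therefore succeeds with probability less than $0.3$, for every setting of its coins. Averaging over the coins, we find a pair $(\sigma,x)$ on which it succeeds with probability less than $0.3$. ∎

The same proof applies if the learner is told $\sigma$ after fixing its sets of possible models. Knowing the skeleton does not help a learner that cannot display it.

### 3.5 Choosing the parameters

*Proof of Theorem 3.* Let $\lambda=\log m$, so that $\log c=k\lambda$. Set
$$w=\lceil\lambda\rceil,\qquad n=\left\lfloor\frac{c}{6\lambda^2}\right\rfloor,\qquad p=\left\lfloor\frac{m}{768\lambda^2}\right\rfloor.$$
If $m_0$ is large enough, then $p\ge16$, $w\ge4$ and $n\ge c/(12\lambda^2)\ge10p$. Also $3wn\ln p\le6\lambda^2n\le c$. Since $\log n\le kw$ and $k\ge1$,
$$\begin{aligned}
\left(1-\frac3w\right)\log n-3&\ge k\lambda-\log(12\lambda^2)-3k-3\\
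&\ge k\left(\lambda-\log(12\lambda^2)-6\right)\ \ge\ k\log p.
\end{aligned}$$
So Theorem 2 applies to model size $k\log|\mathcal H|\le kN\log p$. The resulting bound on the number of steps is
$$\frac{pN}{1000w^2\epsilon}\ge\frac{p}{1000w^2\log p}\cdot\frac{\log|\mathcal H|}{\epsilon}=\Omega\!\left(\frac m{\lambda^5}\right)\cdot\frac{\log|\mathcal H|}{\epsilon}.$$
Increasing $g$ makes $\mathcal H$ arbitrarily large. ∎

## 4 Generalization bound for voting learners

We now show that larger models do give the improvement that Theorem 3 allows, up to a constant factor in their size.

The *version space* is the set of hypotheses that agree with all corrected values and accepted answers so far. Fix an integer $r\ge1$. At each step, the *voting learner* draws $2r-1$ hypotheses independently and uniformly from the version space. It displays their plurality vote on each component, breaking ties by a fixed rule. This learner uses $(2r-1)$-committees and has model size $(2r-1)\log|\mathcal H|$. The components need not be binary.

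**Theorem 8.** *For any finite $\mathcal H$, any $\mu$ and any expert, run the voting learner for*
$$T\ge\frac{9c^{1/r}}{\epsilon}\ln\frac{2|\mathcal H|}{\delta}$$
*steps. With probability at least $1-\delta$, every hypothesis left in the version space has error at most $\epsilon$.*

*Proof.* Let $\theta=1/(4c^{1/r})$. Condition on the history before a step, with version space $V$, and on the query $q$ of that step. The committee is still a uniform sample from $V$. Let $G$ be the fraction of $V$ eliminated in the step, and let $W$ be the event that the display is wrong. We claim that
$$\mathbb EG\ge\frac\theta2\Pr[W].\tag{1}$$

Let $\alpha_j$ be the fraction of $V$ that is wrong on $(q,j)$. Call $j$ *light* if $\alpha_j<\theta$. Let $\alpha$ be the largest $\alpha_j$ over light components, or 0 if there are none. Let $L$ be the event that the vote is wrong on some light component. A wrong vote needs at least $r$ wrong voters, so
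$$\Pr[L]\le c\binom{2r-1}{r}\alpha^r\le\frac12\left(\frac\alpha\theta\right)^r\le\frac{\alpha}{2\theta}\le\frac12.$$

If $L$ does not occur, there are two cases. Either the display is accepted, and then $G\ge\alpha$. Or the expert corrects a component that is not light, and then $G\ge\theta\ge\alpha$. This gives
$$\mathbb EG\ge\frac\alpha2\ge\theta\Pr[L]\qquad\text{and}\qquad\mathbb EG\ge\theta\Pr[W\setminus L].$$
Averaging these two bounds proves (1).

Let $V_t$ be the version space after step $t$. Let $u_t$ be the probability that the display at step $t$ is wrong, given the history of the earlier steps. Put $\Lambda=\ln(2|\mathcal H|/\delta)$. Averaging (1) over $q$ shows that
$$|V_t|\exp\Big(\frac\theta2\sum_{s\le t}u_s\Big)$$
is a supermartingale. Since $|V_T|\ge1$, Markov's inequality gives $\sum_{t\le T}u_t<8c^{1/r}\Lambda$ with probability at least $1-\delta/2$.

Next, let $Y_t$ count the hypotheses in $V_t$ with error greater than $\epsilon$. Such a hypothesis is eliminated whenever it is wrong and the display is right. At step $t$ this has conditional probability at least $\epsilon-u_t$. So $Y_t\exp(\epsilon t-\sum_{s\le t}u_s)$ is also a supermartingale, and with probability at least $1-\delta/2$,
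$$Y_T<\exp\Big(\Lambda-\epsilon T+\sum_{t\le T}u_t\Big).$$
When both bounds hold, $Y_T<1$. ∎

**Corollary 9.** *Let $2\le a\le c$ and $0<\epsilon\le1/4$. Model size $(2\lceil\log_ac\rceil-1)\log|\mathcal H|$ suffices to learn every finite class, with probability $2/3$, in $O(a\log|\mathcal H|/\epsilon)$ steps. Conversely, suppose that $k\ge1$ and that model size $k\log|\mathcal H|$ suffices to do so in $a\log|\mathcal H|/\epsilon$ steps. Then*
$$k\ge\frac{\log c}{\log a+5\log\log a+O(1)}.$$

*Proof.* For the first part, take $r=\lceil\log_ac\rceil$ in Theorem 8. For the second, Theorem 3 shows that $m=c^{1/k}$ satisfies either $m<m_0$ or $\gamma m/\log^5m\le a$. In both cases $m=O(a\log^5a)$. Now take logarithms. ∎

## 5 Lower bound for proper learners and committees

For committees, the exponent in Theorem 8 is exact, even if the learner may choose its voters and its voting rule freely. The case $k=1$ of the next theorem covers every proper learner, including both algorithms of Dasgupta and Luby.

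**Theorem 10.** *Fix an integer $k\ge1$ and let $r=\lceil k/2\rceil$. Let $c$ be sufficiently large in terms of $k$, let $M\ge c^4$ be an integer, and let $0<\epsilon\le1/4$. There are a class $\mathcal H$ of size $M$, with binary components, and a distribution $\mu$ for which every learner using $k$-committees needs*
$$\Omega\!\left(\frac{c^{1/r}\log|\mathcal H|}{r^2\,\epsilon}\right)$$
*steps.*

*Proof.* Let $m=\lfloor(c/4)^{1/r}\rfloor$ and $\theta=r(r+1)/m$. For large $c$ we have $m\ge4$ and $3\theta\ln m\le1$.

*The class.* Identify $\mathcal H$ with $[M]$. With probability $1-4\epsilon$ the query is idle, and all hypotheses answer 0. Otherwise it is active, and consists of two independent uniformly random functions $u_1,u_2:[M]\to[m]$.

The components of an active query are the triples $(i,b,a)\in\{1,2\}\times\{0,1\}\times[m]^r$. We call $i$ the *block* of the component. Hypothesis $h$ answers
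$$b\oplus\mathbf 1\big[u_i(h)\in\{a_1,\dots,a_r\}\big].$$
Pad the query to $c$ components with components on which all hypotheses answer 0.

The full answer of $h$ determines, and is determined by, the pair $(u_1(h),u_2(h))$. So two distinct hypotheses agree on only a $1/m^2$ fraction of the active queries. Consequently, a model has error at most $\epsilon$ with respect to at most one target.

*The expert.* The *trap* of block $i$ is its first component $(i,b,a)$ with displayed answer $1-b$, if there is one. The trap is *usable* if $u_i(h^*)\notin\{a_1,\dots,a_r\}$, in which case the display is wrong there. If there are usable traps, the expert corrects one of them, chosen uniformly. Otherwise, and also on the idle query, it corrects the first wrong component or accepts.

Suppose $h^*$ is not on the committee. We claim that each block lacks a usable trap with probability at most $\theta$, independently of the other block.

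Independence holds because the event for block $i$ depends only on $u_i$. For the bound, merge repeated members of the committee and add members whose votes are ignored. We may then regard the display as a function $\phi$ of the votes of exactly $2r$ distinct hypotheses.

Let $z$ be a vote vector with $r$ ones and $r$ zeros, and put $b=1-\phi(z)$. Let $a$ list the values of $u_i$ at the $r$ members who vote $1-b$ in $z$. With probability at least $1-r^2/m$, none of the other $r$ members has its value in this list. The votes on $(i,b,a)$ are then exactly $z$, so the display there is $1-b$ and a trap exists.

The trap is determined by the values of $u_i$ on the original committee, and these are independent of $u_i(h^*)$. So the probability that it exists but is unusable is at most $r/m$. This proves the claim.

*The information in one step.* Fix the learner's coins. On an active step, let the *message* be the block of the corrected trap, or the pair $(u_1(h^*),u_2(h^*))$ if no trap is usable. The feedback can be computed from the query, the display and the message. We may therefore view the learner as a function of queries and messages, extended arbitrarily to sequences that cannot occur.

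Let $\nu$ be the distribution that gives mass $(1-1/m)/2$ to each block and mass $m^{-3}$ to each pair in $[m]^2$. Define two laws for the transcript of $T$ steps.

- Under $Q$, all messages are drawn independently from $\nu$.
- Under $P_h$, messages come from the expert with target $h$, except that they are drawn from $\nu$ on steps where $h$ is on the committee.

Consider an active step with $h$ not on the committee. Given the query, the relative entropy of the message with respect to $\nu$ is at most $2/m$ if both traps are usable. It is at most $1$ if exactly one is usable, and it is $3\ln m$ if neither is. By the claim, its average over the query is at most
$$\frac2m+2\theta+3\theta^2\ln m\le4\theta.$$
The chain rule gives $\mathrm{KL}(P_h\,\|\,Q)\le16\,\epsilon T\theta$.

*The probability of success.* Let $E_h$ be the event that $h$ is on the committee at some active step, or that the output has error at most $\epsilon$ with respect to $h$. The true process with target $h$ coincides with $P_h$ until $h$ first serves on an active step. So the learner succeeds on $h$ with probability at most $P_h(E_h)$.

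Suppose that $T\le\ln M/(400\,\theta\epsilon)$. Then $\mathrm{KL}(P_h\,\|\,Q)\le0.04\ln M$. The expected number of active steps is $4\epsilon T$, and the output is accurate for at most one target. Using $k\le r(r+1)$ and $m\le M^{1/4}$, we get, for large $c$,
$$\sum_hQ(E_h)\le4\epsilon Tk+1\le m\ln M+1\le\sqrt M.$$

For any laws $P',Q'$ and any event $E$, the data-processing inequality gives
$$P'(E)\ln\frac1{Q'(E)}\le\mathrm{KL}(P'\,\|\,Q')+\ln2.$$
Apply this to the two joint laws of a uniform $h$ and the transcript. For large $c$, it yields
$$\frac1M\sum_hP_h(E_h)\le\frac{0.04\ln M+\ln2}{0.5\ln M}<\frac12.$$

Averaging over the learner's coins gives a target on which it fails with probability greater than $1/2$. So the learner needs more than $m\ln M/(400\,r(r+1)\,\epsilon)$ steps. Since $m\ge c^{1/r}/8$, the theorem follows. ∎

## References

- D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
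- D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.
- D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.
- M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
- N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52, 1996.
- S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076, 2017.
- S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
- L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight bounds on proper equivalence query learning of DNF. *COLT*, 2012.
- R. Impagliazzo, R. Jaiswal, V. Kabanets and A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM Journal on Computing* 39, 2010.
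- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- D. Woodruff, F. Zhang and S. Zhou. Streaming algorithms for learning with experts: deterministic versus robust. arXiv:2303.01709, 2023.
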